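# Exact Compatible Parameterization Has Minimax Regret $T^{1-1/(d+O(1))}$ in Unichain Average Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root regret bounds for average-reward constrained Markov decision processes (CMDPs) with general policy parameterization rest on two conditions: the score function approximates the advantage, and the Fisher matrix is uniformly non-degenerate. On an unrestricted parameter space, the second is now known to make every policy near-optimal. We determine what the first gives on its own. For smooth $d$-dimensional classes whose scores represent the advantage *exactly* at every parameter, the minimax regret lies between $T^{1-1/(d-3)}$ and $T^{1-1/(d+3)}$, up to logarithmic factors. The lower bound holds for every algorithm, with two actions, on instances that exact natural policy gradient solves. Square-root regret is therefore impossible from dimension six onward. A second construction gives regret $T^{1-O(1/\sqrt d)}$ in finite MDPs with approximation error $T^{-2}$ and update directions bounded on all of $\mathbb R^d$.

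## 1 Introduction

General parameterization aims at guarantees that depend on the dimension $d$ of the policy class rather than on the number of states. Its central condition is *compatibility*: the advantage function is close to a linear combination of the scores $\nabla_\theta\log\pi_\theta$. Under this condition, natural policy gradient (NPG) with exact updates converges globally (Agarwal et al., 2021).

To learn from samples, Satheesh and Aggarwal (2026) also assume that the Fisher matrix is uniformly positive definite. They obtain $\tilde O(\sqrt T)$ regret and violation in unichain CMDPs, up to approximation terms. This assumption removes the exploration problem, because the current policy already reveals every parameter direction. On an unrestricted parameter space it does more: it places even the initial policy within the approximation bound of the optimum (arXiv:2612.38297).

For linear value functions, no such assumption is needed for polynomial sample complexity (Weisz et al., 2023). This leaves a basic question. *Does compatibility alone allow square-root regret with a general policy class?* We show that it does not, and we locate the true exponent.

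### 1.1 Challenges and Contributions

The usual lower bounds hide a reward behind one of $N$ leaves of a tree. Compatibility obstructs this in two ways.

- At each $\theta$, the advantages of all candidate environments must lie in one $d$-dimensional space, whereas $N$ hidden rewards have rank of order $N$.
- The hidden reward cannot simply be switched off for most $\theta$. Values are analytic in time along an exact NPG trajectory, so a value that vanishes on an interval vanishes forever.

We use two constructions.

**Realizing a residual exactly.** We first build a class whose compatibility residual is tiny and extends holomorphically along each trajectory. Inverting a logistic convolution then expresses this residual as the value of states that are almost never visited. Adding those states makes compatibility exact while revealing almost nothing.

**Reusing coordinates across scales.** To bound the update directions everywhere, the policy must learn a new leaf from any starting point while almost preserving its weights on the other leaves. We store these weights at geometrically increasing scales and recycle coordinates once their content is negligible.

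Our results are as follows.

- Regret and violation $\tilde O(T^{1-1/(d+3)})$ are achievable without a critic, a Slater condition or a Fisher condition (Theorem 1).
- Under exact compatibility, every algorithm has worst-case regret $\tilde\Omega(T^{1-1/(d-3)})$ (Theorem 2). This is the main result.
- With finitely many states, error $T^{-2}$ and globally bounded directions, the regret is still $T^{1-O(1/\sqrt d)}$ (Theorem 3).

| Work | Class | Approximation condition | Fisher condition | Result |
|---|---|---|---|---|
| Ganesh and Aggarwal (2025); Satheesh and Aggarwal (2026) | General | Compatible, linear critic | Yes | $\tilde O(\sqrt T)$ plus error terms |
| Weisz et al. (2023) | Linear | $Q^\pi$ linear for all $\pi$ | No | Polynomial samples |
| Theorem 1 | General | Exactly compatible | No | $\tilde O(T^{1-1/(d+3)})$ |
| Theorem 2 | General | Exactly compatible | No | $\tilde\Omega(T^{1-1/(d-3)})$ |

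*Table 1: Guarantees with and without Fisher non-degeneracy. Appendix A discusses further work.*

## 2 Formulation

A CMDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, a reward $r\in[0,1]$ and a constraint signal $c\in[-1,1]$. Let $\mathcal S_0\subseteq\mathcal S$ contain the initial state and be closed under all actions. We call its elements *reachable*. The learner knows neither $P$ nor $\mathcal S_0$.

**Assumption 1 (Unichain).** There is $C\ge1$ such that every stationary policy $\pi$ has a stationary distribution $d^\pi$ with
$$\Big\|\frac1n\sum_{i=1}^n(P^\pi)^i(s,\cdot)-d^\pi\Big\|_{\rm TV}\le\frac Cn\qquad\text{for all }s\text{ and }n.$$

This permits transient states and periodicity. In finite unichain MDPs, $C$ is controlled by the hitting and target constants $C_{\rm hit}$ and $C_{\rm tar}$ of Ganesh and Aggarwal (2025).

For $g\in\{r,c\}$, write $J_g^\pi$ for the long-run average and $A_g^\pi$ for the advantage function. Let $\pi^*$ maximize $J_r^\pi$ over stationary policies with $J_c^\pi\ge0$, and let $J_r^*$ be its value. Along a single trajectory,
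$$\mathrm{Reg}_T=\sum_{i<T}\big(J_r^*-r(s_i,a_i)\big),\qquad \mathrm{Viol}_T=-\sum_{i<T}c(s_i,a_i).$$

The learner knows a class $\{\pi_\theta:\theta\in\mathbb R^d\}$ completely. It may use unlimited computation and may act outside the class. We write $J_g(\theta)=J_g^{\pi_\theta}$, and $D$ denotes an upper bound on $\mathbb E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s))$.

## 3 Algorithm

The algorithm searches a ball of parameters. It uses compatibility only to choose the radius, and Theorem 2 shows that little more can be gained from it. Given $C$, $D$ and the error $\tau$ of Assumption 3 below, set
$$u=T^{1/(d+3)},\quad n_0=\lceil4C\rceil,\quad j=\lceil\log_2T\rceil,\quad m=n_0j+1,\quad R_0=\frac u{3m},\quad n=\lceil u^2\rceil .$$

**Algorithm 1 (Cover, Evaluate, Commit).**

1. Cover $\{\|\theta\|\le R_0\}$ by at most $u^d$ balls of radius $1/m$. In each, take a $1/(mT)$-net of at most $(3T)^d$ points. Let $\mathcal N$ be the union of these nets.
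2. For each center $\bar\theta$, run $\pi_{\bar\theta}$ for $n$ windows of $m$ steps. In each window, draw $U$ as a sum of $j$ independent uniform variables on $\{1,\dots,n_0\}$. For $\theta$ in that ball, let $\hat J_g(\theta)$ be the average over windows of
$$Y_g(\theta)=g(s_U,a_U)\prod_{i=0}^{m-1}\frac{\pi_\theta(a_i|s_i)}{\pi_{\bar\theta}(a_i|s_i)} .$$
3. Put $\varepsilon_0=\tau+D/R_0+8/T$ and $\varepsilon_1=e\sqrt{2\log(4T|\mathcal N|)/n}+2/T$. Maximize the mean of $\hat J_r$ over distributions on $\mathcal N$ under which the mean of $\hat J_c$ is at least $-\varepsilon_0-\varepsilon_1$. If there is no such distribution, act arbitrarily.
4. Take an optimal distribution with at most two atoms. Split the remaining time between them in proportion to their weights.

The random index $U$ removes the effect of periodicity.

## 4 Assumptions

**Assumption 2 (Bounded and Lipschitz score).** For all $\theta$, $s$ and $a$,
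$$\|\nabla\log\pi_\theta(a|s)\|\le1,\qquad \|\nabla^2\log\pi_\theta(a|s)\|\le1 .$$

**Assumption 3 (Compatibility with error $\tau$).** For $g\in\{r,c\}$ and every $\theta\in\mathbb R^d$, there is a vector $\omega_g(\theta)$ with
$$\big|A_g^{\pi_\theta}(s,a)-\omega_g(\theta)^\top\nabla\log\pi_\theta(a|s)\big|\le\tau\qquad\text{for all }s\in\mathcal S_0,\ a\in\mathcal A .$$

**Assumption 4 (Bounded directions).** There is $R\in(0,\infty]$ such that $\|\omega_g(\theta)\|\le1$ whenever $\|\theta\|\le R$. If $R<\infty$, this ball contains a parameter with $J_r(\theta)\ge J_r^*-1/T$ and $J_c(\theta)\ge-1/T$.

**Comments on Assumptions 3 and 4.** The usual transferred error $\epsilon_{\rm bias}$ is measured only under the optimal occupancy. Assumption 3 covers every reachable state and action. All policies in our constructions have full support, so $\tau=0$ implies $\epsilon_{\rm bias}=0$. Assumption 4 excludes lower bounds that arise merely because exact NPG needs enormous updates.

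## 5 Theoretical Analysis

### 5.1 Exact NPG and the Upper Bound

The first lemma is the NPG regret lemma of Agarwal et al. (2021) in our notation.

**Lemma 1 (Exact NPG).** *Let Assumptions 1–4 hold. Let $g$ be a convex combination of $r$ and $c$, and let $\omega_g$ be the same combination of $\omega_r$ and $\omega_c$. Put $\theta_0=0$ and $\theta_{i+1}=\theta_i+\eta\,\omega_g(\theta_i)$. If $\eta K\le R$, then*
$$\frac1K\sum_{i<K}\big(J_g^{\pi^*}-J_g(\theta_i)\big)\le\tau+\frac D{\eta K}+\frac\eta2 .$$

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, Algorithm 1 satisfies*
$$\max\{\mathbb E\,\mathrm{Reg}_T,\ \mathbb E\,\mathrm{Viol}_T\}=O\Big(\tau T+\big(C(1+D)\log T+\sqrt{d\log T}\big)\,T^{1-\frac1{d+3}}\Big).$$

Both proofs are in Appendix B.

### 5.2 Lower Bound under Exact Compatibility

**Theorem 2 (Main lower bound).** *There is an absolute constant $c_0>0$ with the following property. For all $d\ge4$ and $T\ge2$, there are a $d$-dimensional policy class and a finite family of two-action CMDPs satisfying Assumptions 1–4 with $\tau=0$ and $C,D=O(\log T)$. Every algorithm has, on some member of the family,*
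$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \frac{c_0\,T^{1-\frac1{d-3}}}{\log^6T}.$$

For $d\ge6$, this excludes every bound $f(d)\,\mathrm{poly}(C,D,\log T)\sqrt T$, whatever the function $f$. For $T\le2^{d-3}$, the regret per step is $\Omega(d^{-6})$, so the sample complexity is exponential in $d$.

**Proof Sketch of Theorem 2.** The policy picks a leaf $\ell$ of a tree with probability proportional to $e^{\Phi_\ell(\theta)}$. One unknown leaf leads to a small payoff $\epsilon$. The parameter contains a pointer in $\mathbb R^{d-3}$, and $\Phi_\ell$ can be large only when the pointer is near a point $x_\ell$.

Exact NPG needs time about $1/\epsilon$ to exploit the payoff. In that time the pointer can travel a distance about $1/\epsilon$, which accommodates about $\epsilon^{-(d-3)}$ leaves. The learner must try most of them.

Compatibility asks for a direction along which each $\Phi_\ell$ grows at a rate equal to the value of leaf $\ell$, up to a common term. We give explicit curves that achieve this up to a small holomorphic residual, and then realize the residual by rare states. Appendices C and D contain the full proof.

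### 5.3 Finite MDPs with Globally Bounded Directions

Theorem 2 uses a continuum of rare states and a finite $R$. Both can be avoided at the cost of a negligible error.

**Theorem 3 (Lower bound with $R=\infty$).** *For all $d\ge16$ and $T\ge2$, there are a $d$-dimensional policy class and a finite family of finite CMDPs satisfying Assumptions 1–4 with $R=\infty$, $\tau=T^{-2}$ and $C,D=O(\log T)$. Every algorithm has, on some member of the family,*
$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \frac{c_0\,T^{1-\frac8{\lfloor\sqrt d\rfloor-3}}}{\log^4T}.$$
*The CMDPs may be taken to have two actions. Alternatively, with $O(T)$ actions, one can have $C_{\rm hit},C_{\rm tar}\le2$ and a known three-dimensional linear critic that is exact on the recurrent class.*

On these instances, Lemma 1 gives exact NPG the rate $T^{-2}+O(\sqrt{\log T/K})$ for every $K$. The proof of the theorem is in Appendix E.

Both lower bounds hold with the trivial constraint $c\equiv1$. For another choice of $c$, they hold for the violation as well (Lemma 3).

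## 6 Conclusion

Compatibility makes policy optimization easy when updates are exact, but it does not make learning easy. Its worst-case regret is that of searching a ball of parameters, up to an additive constant in the dimension. Square-root regret with general parameterization therefore requires a further assumption, such as coverage or additional structure in the class.

## References

- A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.
- *Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization.* arXiv:2612.38297, 2026.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- S. Ganesh, V. Aggarwal. Regret analysis of average-reward unichain MDPs via an actor-critic approach. arXiv:2505.19986, 2025.
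- I. Hirschman, D. Widder. *The Convolution Transform.* Princeton, 1955.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Y. Liu, K. Zhang, T. Başar, W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. NeurIPS, 2020.
- A. Satheesh, V. Aggarwal. Regret analysis of unichain average reward constrained MDPs with general parameterization. arXiv, February 2026.
- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.
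- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811, 2023.
- K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

## Appendix A. Related Works

### A.1 General Parameterization

Agarwal et al. (2021) introduced the transferred compatible error and combined it with a relative condition number. Liu et al. (2020) used Fisher non-degeneracy, as do the unichain analyses in Table 1. PC-PG explores without coverage, but needs approximation of bonus-augmented values (Agarwal et al., 2020). The paper arXiv:2612.38297 identifies the collapse caused by uniform non-degeneracy and proposes exploratory compatible regression. For tabular weakly communicating CMDPs, Yu et al. (2026) obtain $\tilde O(\sqrt T)$ bounds efficiently.

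### A.2 Lower Bounds under Realizability

Hiding a reward in a tree is standard (Krishnamurthy et al., 2016). Du et al. (2020) use it for linear classes with inverse-polynomial misspecification. Weisz et al. (2021) and Wang et al. (2021) obtain hardness under exact realizability, but only of the optimal action values. The agnostic bounds of Jia et al. (2023) and Krishnamurthy et al. (2025) do not impose compatibility.

The closest positive result is that of Weisz et al. (2023). It uses fixed features that realize the values of all policies. Here the features vary with $\theta$, and each policy's features realize its own advantage.

The inversion in Lemma 5 is a form of the classical Stieltjes inversion formula (Hirschman and Widder, 1955). Reusing trajectories across a policy class, as Algorithm 1 does, goes back to Kearns et al. (1999).

## Appendix B. Upper Bound Analysis

**Proof of Lemma 1.** The iterates stay in the ball of radius $R$. By Assumptions 2 and 3, on $\mathcal S_0\times\mathcal A$,
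$$\log\pi_{\theta_{i+1}}-\log\pi_{\theta_i}\ge\eta\big(A_g^{\pi_{\theta_i}}-\tau\big)-\eta^2/2 .$$
Take expectations under the occupancy of $\pi^*$. By the performance difference identity, the advantage has mean $J_g^{\pi^*}-J_g(\theta_i)$. The left sides sum to at most $D$. ∎

**Proof of Theorem 1.** The bound is trivial unless $u\ge4m$. In that case the cover exists, and exploration takes at most $2mT/u\le T/2$ steps.

*Estimation.* Each row of $\bar P=n_0^{-1}\sum_{i=1}^{n_0}(P^{\pi_\theta})^i$ is within $1/4$ of $d^{\pi_\theta}$. Hence $\bar P$ contracts total variation by a factor $1/2$. Under $\pi_\theta$, the state $s_U$ has law $\bar P^j(s_0,\cdot)$. So the conditional mean of $Y_g(\theta)$ is within $2/T$ of $J_g(\theta)$.

On each ball, $|Y_g|\le e$ and $Y_g$ is $em$-Lipschitz. Azuma's inequality gives $|\hat J_g-J_g|\le\varepsilon_1$ on $\mathcal N$ with probability at least $1-1/T$. Rounding a parameter to the net changes $J_g$ by at most $7/T$.

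*A good mixture exists.* Fix $\alpha\in[0,1]$. If $R\ge R_0$, apply Lemma 1 with $\eta K=R_0$ and let $\eta\to0$. Otherwise use the parameter supplied by Assumption 4. In both cases,
$$\max_{\theta\in\mathcal N}\big[\alpha(J_r(\theta)-J_r^*)+(1-\alpha)J_c(\theta)\big]\ge-\varepsilon_0 .$$
By the minimax theorem, some mixture on $\mathcal N$ has reward at least $J_r^*-\varepsilon_0$ and constraint value at least $-\varepsilon_0$.

*Commitment.* On the estimation event, that mixture is feasible in Step 3. The selected mixture therefore loses at most $\varepsilon_0+2\varepsilon_1$ per step in each criterion. By Assumption 1, each of the two final runs deviates from its stationary value by $O(C)$ in expectation. The total is $O(mT/u+T\varepsilon_0+T\varepsilon_1+C)$, as claimed. ∎

## Appendix C. Tree Instances

Write $\mathrm{sp}(w)=\log(1+e^w)$ and $\sigma=\mathrm{sp}'$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Implied constants below do not depend on $d$ or $T$. Derivatives are measured in operator norm.

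**The MDP.** Let $N\in[8T,16T)$ be a power of two. Take a complete tree with $N$ leaves and branching $|\mathcal A|\in\{2,N\}$. Its depth $H$ is $\log_2N$ or $1$. Internal nodes are states with zero reward, and the root is the initial state.

Choosing leaf $\ell$ leads to a *terminal state* drawn from a law $\mu_\ell$. At a terminal state $s$, half of the actions pay $r_s$ and the others pay zero. The process then returns to the root. All cycles have length $H+1$, so Assumption 1 holds with $C=2H$.

**The policy class.** A class is specified by potentials $\Phi_\ell(\theta)$ and logits $u_s(\theta)$. In the tree, $\pi_\theta$ reaches leaf $\ell$ with probability proportional to $e^{\Phi_\ell}$. At a terminal state, it spreads mass $\sigma(u_s)$ evenly over the paying actions and the rest evenly over the others. One terminal state is *blank*, with $r_s=u_s=0$. The value of leaf $\ell$ is
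$$V_\ell(\theta)=\int r_s\,\sigma(u_s(\theta))\,\mu_\ell(ds).$$

**Lemma 2 (Compatibility on trees).** *If the first two derivatives of every $\Phi_\ell$ and $u_s$ have norm at most $1/3$, then Assumption 2 holds. A vector $\omega$ satisfies Assumption 3 for $r$ at $\theta$ if, for some $b$ independent of $\ell$,*
$$\partial_\omega u_s=r_s\ \text{ for all reachable terminal }s,\qquad |\partial_\omega\Phi_\ell-V_\ell+b|\le\tau/2\ \text{ for all }\ell. \tag{1}$$

*Proof.* At a terminal state, $\partial_\omega\log\pi_\theta(a|s)=r_s(\mathbf 1\{a\text{ pays}\}-\sigma(u_s))$, which is the advantage.

At an internal node, $\log\pi_\theta(a|s)$ is a difference of two log-sums of the $e^{\Phi_\ell}$. With expectations over the leaf reached,
$$\partial_\omega\log\pi_\theta(a|s)=\mathbb E[\partial_\omega\Phi_\ell\mid s,a]-\mathbb E[\partial_\omega\Phi_\ell\mid s].$$
Since all cycles have equal length, the advantage is the same expression with $V_\ell$ in place of $\partial_\omega\Phi_\ell$.

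Finally, a log-sum has gradient $\mathbb E\nabla\Phi_\ell$ and Hessian $\mathbb E\nabla^2\Phi_\ell+\mathrm{Cov}(\nabla\Phi_\ell)$. These have norms at most $1/3$ and $4/9$. The same bounds apply at terminal states. ∎

**The family.** Instances are indexed by a hidden leaf $\star\in[N]$, and differ only in the laws $\mu_\ell$. With probability $1-p$, leaf $\star$ leads to a state $s_\star$ with payoff $\epsilon$, and any other leaf leads to the blank state. With probability $p\le1/(100T)$, a leaf leads to *rare* states with payoff $4\pi\epsilon$. Terminal states belonging to other instances are transient and unreachable. The policy $\pi^*$ goes to leaf $\star$ and plays the paying actions uniformly.

**Lemma 3 (Hidden leaf).** *For every algorithm there is $\star$ with $\mathbb E\,\mathrm{Reg}_T\ge\epsilon T/(2(H+1))$. This holds for $c\equiv1$ and for $c=r-\epsilon/(2(H+1))$. In the second case, also $\mathbb E\,\mathrm{Viol}_T\ge\epsilon T/(4(H+1))$.*

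*Proof.* Couple the run with a reference run in which every leaf leads to the blank state. The runs agree until $\star$ is chosen or a rare state appears. The reference run tries at most $T$ leaves. For uniform $\star$, the runs thus separate with probability at most $T/N+pT\le1/7$.

There are at most $T/(H+1)$ terminal visits. So for some $\star$, the expected total reward is at most
$$\Big(\frac17+4\pi p\Big)\frac{\epsilon T}{H+1}\le\frac{\epsilon T}{4(H+1)} .$$
For both choices of $c$, the policy $\pi^*$ is feasible and $J_r^*\ge(1-p)\epsilon/(H+1)$. ∎

For these two constraints we take $\omega_c=0$ and $\omega_c=\omega_r$, respectively. It remains to construct $\omega_r$.

## Appendix D. Exact Compatibility: Proof of Theorem 2

### D.1 Potentials and Curves

Let $C_0$ be a large absolute constant, and put
$$k=d-3,\qquad M=C_0\log T,\qquad L=M^2,\qquad p=e^{-M/4},\qquad \rho=3MN^{1/k}.$$
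Then $N,L,\rho\le e^{M/10}$ and $p\le1/(100T)$. By a volume argument, there are points $x_1,\dots,x_N\in\mathbb R^k$ of norm at most $\rho$ with pairwise distances at least $3M$.

We first work with coordinates $(t,q,z,v)$ in $\mathcal D=(-L/2,L/2)^3\times\mathbb R^k$. With $\mathrm{sinc}(z)=\sin(\pi z)/(\pi z)$, define
$$\begin{aligned}
\psi_\ell&=q-4M-e^{3M-q}-\langle v-x_\ell,v-x_\ell\rangle,\\
\Gamma_\ell&=\mathrm{sp}(t-L)\,\exp(-e^{L-M-t})\,\mathrm{sinc}(z-\ell),\\
\Phi_\ell&=(1-p)\big(\mathrm{sp}(\psi_\ell)+\Gamma_\ell\big).
\end{aligned}$$
For complex arguments, $\langle\cdot,\cdot\rangle$ is extended bilinearly. These functions do not depend on $\star$. The term $\Gamma_\ell$ is negligible on $\mathcal D$. Its purpose is to make the residual below decay as $t\to\infty$.

Now fix $\star$, and let $\beta(\xi)=L\,(1-\chi(8\|\xi\|-1))$. For a label $\lambda=(\xi,\eta,\zeta)\in\mathbb R^k\times\mathbb R^2$, define a curve parameterized by $t$:
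$$\begin{aligned}
q&=\eta+\mathrm{sp}(t-L+\beta(\xi))-\mathrm{sp}(t-L),\\
v&=\xi+\sigma(q-M)\,x_\star,\\
z&=\star+\zeta\,\sigma(L-2M-t).
\end{aligned}\tag{2}$$
Each point of $\mathcal D$ lies on exactly one curve: solve for $\xi$, then $\eta$, then $\zeta$. Its label satisfies $\eta<L/2$ and $|\zeta|<2(N+L)$, and we consider only such labels. Let $X$ be the velocity field of the curves. A dot denotes the derivative along $X$.

With $y=\eta-4M-\|\xi\|^2$, define the logit at $s_\star$ by
$$u_\star=t-L+\mathrm{sp}(y+\beta(\xi))-\mathrm{sp}(y).$$
Then $\dot u_\star=1$. Put $\bar\psi=q-4M-\langle\xi,\xi\rangle$. Expanding both sides shows that
$$(1+e^{\bar\psi})(1+e^{t-L})=(1+e^y)(1+e^{u_\star}).$$
Thus $\mathrm{sp}(\bar\psi)+\mathrm{sp}(t-L)$ has derivative $\sigma(u_\star)$ along the curve. Consequently
$$\dot\Phi_\ell=(1-p)\big(\mathbf 1_{\ell=\star}\,\sigma(u_\star)+E_\ell\big),\qquad E_\ell(\lambda,t)=\dot q\,\partial_qF_\ell+\partial_tZ_\ell, \tag{3}$$
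where, with $v$ and $z$ substituted from (2),
$$F_\ell(\xi,q)=\mathrm{sp}(\psi_\ell)-\mathbf 1_{\ell=\star}\,\mathrm{sp}(\bar\psi),\qquad Z_\ell(\zeta,t)=\Gamma_\ell-\mathbf 1_{\ell=\star}\,\mathrm{sp}(t-L).$$

### D.2 The Residual

**Lemma 4 (Holomorphic residual).** *The function $E_\ell(\lambda,\cdot)$ extends holomorphically to $|\operatorname{Im}t|<1/2$. On this strip, $E_\ell$ and its first two derivatives in $\lambda$ are $O\big(L^2e^{-M/2}e^{-|\operatorname{Re}t|/L}\big)$.*

*Proof.* The function $\mathrm{sp}$ is holomorphic on $\{|\operatorname{Im}w|<\pi\}\cup\{\operatorname{Re}w<0\}$, and $|\mathrm{sp}(w)|\le2e^{\operatorname{Re}w}$ when $\operatorname{Re}w\le-1$. For $|\operatorname{Im}w|\le\pi/2$, we have $|1+e^w|\ge\max\{1,|e^w|\}$. On that strip, therefore,
$$|\sigma(w)|\le\min\{1,e^{\operatorname{Re}w}\},\qquad |1-\sigma(w)|\le\min\{1,e^{-\operatorname{Re}w}\},\qquad|\mathrm{sp}(w)|\le\min\{e^{\operatorname{Re}w},1+|\operatorname{Re}w|\}, \tag{4}$$
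and $\operatorname{Im}\mathrm{sp}(w)$ lies between $0$ and $\operatorname{Im}w$.

*Step 1: the function $F_\ell$.* We claim that $F_\ell$ is holomorphic and $O(e^{-M/2})$ for complex $(\xi,q)$ with $\|\xi\|<1/2$, $|\operatorname{Im}q|<1$ and $\operatorname{Re}q<2L$.

Suppose first that $\operatorname{Re}q\le2M$. Then $\operatorname{Re}e^{3M-q}\ge e^M/2$, while the quadratic term of $\psi_\ell$ has modulus at most $(2\rho+1)^2\le e^M/4$. Hence $\psi_\ell$ and $\bar\psi$ have real parts at most $-M$.

Now suppose that $\operatorname{Re}q>2M$. Then $\|v-\xi-x_\star\|\le\rho e^{-M}\le e^{-M/2}$ and $\operatorname{Re}e^{3M-q}>0$.

- For $\ell\ne\star$, the quadratic term has real part at least $(3M-1)^2-1\ge4L$. So $\operatorname{Re}\psi_\ell\le-2L$.
- For $\ell=\star$, we have $\psi_\star=\bar\psi-e^{3M-q}+O(e^{-M/2})$. If $\operatorname{Re}q\le7M/2$, both $\psi_\star$ and $\bar\psi$ have real part at most $1-M/2$. Otherwise they differ by $O(e^{-M/2})$. They then lie in the strip $|\operatorname{Im}w|\le\pi/2$, because $|\operatorname{Im}\bar\psi|\le5/4$, and $\mathrm{sp}$ is $1$-Lipschitz there.

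This proves the claim. By Cauchy's estimates along complex lines, the derivatives of $F_\ell$ up to order three are $O(e^{-M/2})$ when $\|\xi\|\le1/3$, $|\operatorname{Im}q|\le1/2$ and $\operatorname{Re}q\le3L/2$.

*Step 2: the term $\dot q\,\partial_qF_\ell$.* This term vanishes identically when $\|\xi\|\ge1/4$, since then $\beta=0$. Otherwise, for $|\operatorname{Im}t|\le1/2$, we have $|\operatorname{Im}q|\le1/2$ and
$$|q-\eta|=\Big|\int_0^\beta\sigma(t-L+b)\,db\Big|\le L .$$
So Step 1 applies. By (4), the speed $\dot q=\sigma(t-L+\beta)-\sigma(t-L)$ and its first two derivatives in $\beta$ are
$$O\big(\min\{1,e^{\operatorname{Re}t},e^{L-\operatorname{Re}t}\}\big)=O(e^{-|\operatorname{Re}t|/L}).$$
The first two derivatives of $\beta$ are $O(L)$. The chain rule gives the required bound.

*Step 3: the term $\partial_tZ_\ell$.* Let $|\operatorname{Im}t|<1$, let $\zeta$ be complex with $|\zeta|<e^{M/2}$, and put $W=e^{L-M-t}$. Then $\operatorname{Re}W\ge|W|/2$ and $|z-\star|\le|W|/10$. We have
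$$e^{-W}\mathrm{sinc}(z-\ell)-\mathbf 1_{\ell=\star}=\int_{-1/2}^{1/2}e^{2\pi\mathrm ia(\star-\ell)}\big(e^{-W+2\pi\mathrm ia(z-\star)}-1\big)\,da .$$
The inner exponent has nonpositive real part and modulus at most $2|W|$. So the integral has modulus at most $2\min\{1,|W|\}$. Multiplying by $\mathrm{sp}(t-L)$ and using (4) gives $Z_\ell=O(e^{-M}e^{-|\operatorname{Re}t|/L})$. Cauchy's estimates give the same bound for its derivatives. ∎

### D.3 Realizing the Residual

Put $\kappa=4\pi$ and $f_\ell=(1-p)E_\ell/(p\kappa)$.

**Lemma 5 (Logistic representation).** *There are functions $B_\ell(\lambda,\alpha)$, $\alpha\in(0,1)$, and a function $b_0(t)$ independent of $\ell$, such that*
$$\int_0^1\sigma\big(\kappa(t-B_\ell(\lambda,\alpha))\big)\,d\alpha=b_0(t)+f_\ell(\lambda,t)\qquad\text{for all real }t.$$
*The first two derivatives of $B_\ell$ in $\lambda$ are $O(1)$, uniformly in $\alpha$, and $\int_0^1|B_\ell|\,d\alpha=O(L)$.*

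*Proof.* Define
$$\tilde f_\ell(\lambda,b)=2\int_{-1/4}^{1/4}f_\ell(\lambda,b+\mathrm ia)\,da,\qquad G(\lambda,b)=\sigma(b/L)+\tilde f_\ell(\lambda,b).$$
By reflection, $\tilde f_\ell$ is real for real $b$. By Lemma 4 and Cauchy's estimates, $\tilde f_\ell$ and its first two derivatives in $(\lambda,b)$ are $O(L^2e^{-M/4}e^{-|b|/L})$.

The derivative of $\sigma(b/L)$ lies between $e^{-|b|/L}/(4L)$ and $e^{-|b|/L}/L$. So for large $C_0$, the function $G(\lambda,\cdot)$ is a distribution function with density $G_b$ of order $e^{-|b|/L}/L$. Every first or second derivative of $G$ is $O(G_b)$.

Define $B_\ell$ by $G(\lambda,B_\ell)=\alpha$. Implicit differentiation gives the derivative bounds, and the density bound gives the bound on the mean.

Let $\varphi(b)=\kappa\sigma'(\kappa b)$. Integration by parts shows that the integral in the lemma equals $(G*\varphi)(t)$. At frequency $s$, the Fourier transform of $\varphi$ is $(s/4)/\sinh(s/4)$. Shifting the contour, which Lemma 4 permits, shows that the transform of $\tilde f_\ell$ is that of $f_\ell$ multiplied by $\sinh(s/4)/(s/4)$. Hence $\tilde f_\ell*\varphi=f_\ell$. Take $b_0=\sigma(\cdot/L)*\varphi$. ∎

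In instance $\star$, the rare transition from leaf $\ell$ leads to the state $(\star,\ell,\alpha)$, with $\alpha$ uniform on $(0,1)$. This state has payoff $\kappa\epsilon$ and logit $\kappa(t-B_\ell(\lambda,\alpha))$. Doing this for every $\star$ defines one policy class on one state space.

Along $\omega=\epsilon X$, labels are constant, so every reachable logit grows at a rate equal to its payoff. By Lemma 5 and (3),
$$V_\ell=(1-p)\,\epsilon\,\mathbf 1_{\ell=\star}\,\sigma(u_\star)+p\kappa\epsilon\,(b_0+f_\ell)=\partial_\omega\Phi_\ell+p\kappa\epsilon\,b_0 .$$
This is (1) with $\tau=0$, at every point of $\mathcal D$.

### D.4 Verification of the Assumptions

**Derivative bounds.** Use the coordinates $(\rho t,\rho q,\rho z,v)$ on $\mathcal D$. The first two derivatives are bounded as follows.

- For $\xi=v-\sigma(q-M)x_\star$, for $\zeta=(z-\star)(1+e^{t-L+2M})$ and for $\Gamma_\ell$, they are $O(1)$.
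- For $\beta(\xi)$ and $\eta$, they are $O(L)$ and $O(L^2)$. The same bounds follow for all logits. Here we use that $u_\star=t-L$ unless $\|\xi\|<1/4$.
- With $a=e^{3M-q}+\|v-x_\ell\|^2$, those of $\psi_\ell$ are $O(1+a)$, while $\sigma(\psi_\ell)\le\min\{1,e^{L-a}\}$. So those of $\mathrm{sp}(\psi_\ell)$ are $O(L^2)$.

**Extension to $\mathbb R^d$.** Let $S:\mathbb R\to(-L/2,L/2)$ be an increasing diffeomorphism that is the identity on $[-L/4,L/4]$, with $S'\le1$ and $|S''|\le1$. Let $\Lambda=C_1L^2$ for a large constant $C_1$. Define
$$(t,q,z)=\big(S(\theta_i/(\Lambda\rho))\big)_{i=1,2,3},\qquad v=(\theta_4,\dots,\theta_d)/\Lambda .$$
This is a diffeomorphism from $\mathbb R^d$ onto $\mathcal D$. In $\theta$, the first two derivatives of all potentials and logits are at most $1/3$. Lemma 2 gives Assumptions 2 and 3 on all of $\mathbb R^d$, with $\tau=0$.

**Bounded directions.** On $\mathcal D$ we have $\dot t=1$, $|\dot q|\le1$, $|\dot z|\le1$ and $\|\dot v\|\le\rho$. Set
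$$\epsilon=\frac1{2\Lambda\rho},\qquad R=\frac{\Lambda\rho L}4=\frac L{8\epsilon}.$$
On the ball of radius $R$, the map $S$ acts as the identity. So $\|\omega\|\le2\epsilon\Lambda\rho=1$ there.

**The trajectory from the origin.** Its label has $\|\xi\|\le\rho e^{-M}$, so $\beta=L$ and $\eta=O(1)$. Along it, $u_\star=t-4M+O(1)$. It reaches $t=6M$ after a path of length at most $6M/\epsilon\le R$.

At that point $u_\star=2M+O(1)$ and $\psi_\star=2M+O(1)$, while $\Phi_\ell=O(1)$ for $\ell\ne\star$. The policy is therefore within $O(Ne^{-M}+p)\le1/T$ of optimal. This gives Assumption 4.

At $\theta=0$, all $\Phi_\ell$ are $O(1)$. The divergence from $\pi^*$, summed over one cycle, is $\log N+O(M)+O(pL)$. Hence $D=O(\log T)$.

Finally, $\epsilon=\Omega(T^{-1/(d-3)}/\log^5T)$ and $H=O(\log T)$. Lemma 3 proves Theorem 2. ∎

## Appendix E. Globally Bounded Directions: Proof of Theorem 3

### E.1 Construction

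Take $p=0$, so that the state space is finite. For a large constant $C_0$, set
$$k=\min\{\lfloor\sqrt d\rfloor-1,\ \lceil\log T\rceil+2\}\ge3,\qquad B=C_0T^{2/(k-2)},\qquad M=10\log(BT).$$
Since $(B/8)^{k-1}\ge N$, there are unit vectors $x_1,\dots,x_N\in\mathbb R^k$ with pairwise distances at least $8/B$. For $\ell\ne\star$, the point $x_\ell$ is at distance at least $4/B$ from the segment $[0,x_\star]$.

The coordinates are a clock $t$ and $k$ *slots* $(y_i,v_i)\in\mathbb R\times\mathbb R^k$. This uses $1+k(k+1)\le d$ coordinates, and the rest are ignored. *Level* $j\ge0$ has scale $R_j=B^j$ and uses slot $[j]=j\bmod k$. Put
$$\tilde h(v)=\exp\big(-M\chi(B\|v\|-1)\big),\qquad h=\tilde h-e^{-M}.$$
Thus $h=1-e^{-M}$ for $\|v\|\le1/B$, $h=0$ for $\|v\|\ge2/B$, and $\|\nabla\log\tilde h\|=O(MB)$. Define
$$\Phi_\ell=\sum_{j\ge0}\Big[1-\chi\Big(\frac t{R_{j+k-1}}-1\Big)\Big]\,R_j\tanh\Big(\frac{y_{[j]}}{R_j}\Big)\,h\Big(\frac{v_{[j]}}{R_j}-x_\ell\Big).$$

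For each $\star$, the logit at $s_\star$ penalizes slots that depart from the schedule $\gamma_j(t)=\chi(t/R_j-1)$:
$$\Delta_j=\Big(\frac{y_{[j]}}{R_j}\Big)^2+B^2\Big\|\frac{v_{[j]}}{R_j}-\gamma_j(t)x_\star\Big\|^2,\qquad P_j=2R_{j+1}\Big[1-\chi\Big(\frac t{R_{j+1}}-2\Big)\Big]\chi(2\Delta_j-1),$$
$$u_\star=t-M-2-\sum_{j\ge0}P_j .$$
Both sums are locally finite.

At any point, at most one level per slot contributes to $\Phi_\ell$. At most $k+2$ penalties have nonzero derivatives: at most two have $R_j<t<3R_{j+1}$, and at most one per slot has $t\le R_j$ and $\Delta_j\in(1/2,1)$. Hence $\Phi_\ell$ and $u_\star$ have first derivatives $O(kMB^2)$ and second derivatives $O(kM^2B^3)$. Also $|\partial_t\Phi_\ell|=O(B^{1-k})$, since only one bracket in $\Phi_\ell$ varies at a time.

**Isolation.** Suppose that $t>R_j$ and $\Delta_j<1$. Then, locally, slot $[j]$ affects only $P_j$ and the level-$j$ term of $\Phi_\star$. There are three cases to check.

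- At levels $j-k,j-2k,\dots$, both brackets have vanished.
- At levels $j'=j+k,j+2k,\dots$, the slot is so small that $h=0$ and $\Delta_{j'}<1/2$, provided $\gamma_{j'}=0$. This proviso holds in both uses below, where $t\le2R_{j+1}$.
- At level $j$, the point $v_{[j]}/R_j$ is within $1/B$ of $[0,x_\star]$. So it is outside the support for every other leaf.

### E.2 The Compatible Direction

**A direction that raises the logit.** Define $X^0$ by $\dot t=1$, with all slots fixed except in the following case. If $t\in(R_j,2R_j)$ and $\Delta_j<1$, put
$$\dot v_{[j]}=R_j\gamma_j'(t)\,x_\star,\qquad \dot y_{[j]}=-R_j\sinh\Big(\frac{y_{[j]}}{R_j}\Big)\cosh\Big(\frac{y_{[j]}}{R_j}\Big)\,\mu ,$$
where $\mu$ is the resulting derivative of $\log\tilde h(v_{[j]}/R_j-x_\star)$.

We claim that $\mu\ge0$. Write $v_{[j]}/R_j-x_\star=w-(1-\gamma_j)x_\star$, with $\|w\|<1/B$. If this vector has a nonnegative component along $x_\star$, its norm is at most $\|w\|$, so $\tilde h$ is locally constant. Otherwise the motion decreases its norm, and $\tilde h$ does not decrease.

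It follows that $|y_{[j]}|$ and $\Delta_j$ do not increase. No penalty increases, so $\partial_{X^0}u_\star\ge1$.

The choice of $\dot y_{[j]}$ keeps $\tanh(y_{[j]}/R_j)\,\tilde h$ constant, and $\mu=O(MB/R_j)$. Therefore
$$\|X^0\|=O(MB),\qquad |\partial_{X^0}\Phi_\ell|=O(B^{1-k}+MBe^{-M})\quad\text{for all }\ell .$$

**A direction that raises the potential.** If $u_\star\le-M$, put $X^1=0$.

Otherwise $t>2$, so $t\in(2R_j,2R_{j+1}]$ for some $j\ge0$. Moreover $P_j<t\le2R_{j+1}$, which forces $\Delta_j<1$. Since $\gamma_j=1$, we have $h(v_{[j]}/R_j-x_\star)=1-e^{-M}$. Let $X^1$ move only $y_{[j]}$, at speed $\sigma(u_\star)\cosh^2(y_{[j]}/R_j)/(1-e^{-M})$.

In both cases,
$$|\partial_{X^1}\Phi_\ell-\mathbf 1_{\ell=\star}\,\sigma(u_\star)|\le e^{-M},\qquad\|X^1\|\le3,\qquad|\partial_{X^1}u_\star|=O(B).$$

**Combination.** Put
$$X=X^1+\frac{1-\partial_{X^1}u_\star}{\partial_{X^0}u_\star}\,X^0 .$$
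At every point, $\partial_Xu_\star=1$, $\|X\|=O(MB^2)$, and
$$|\partial_X\Phi_\ell-\mathbf 1_{\ell=\star}\,\sigma(u_\star)|=O(B^{2-k}+MB^2e^{-M})=O(T^{-2}).$$

Let $\theta$ be the coordinate vector multiplied by $\Lambda=C_1kMB^2$, and let $\epsilon=1/(C_1\Lambda MB^2)$, for a large constant $C_1$. By Lemma 2, the direction $\omega=\epsilon X$ gives Assumptions 2–4 with $R=\infty$ and $\tau=T^{-2}$.

At the origin, $\Phi_\ell=0$ and $u_\star=-M-2$, so $D=O(\log T)$. We have $\epsilon=\Omega(T^{-8/(k-2)}/\log^3T)$. If $k=\lceil\log T\rceil+2$, then $T^{-8/(k-2)}\ge e^{-8}$. For either value of $k$, Lemma 3 gives the stated regret bound.

With $|\mathcal A|=N$, the recurrent class of $\pi_\theta$ consists of the root, the blank state and $s_\star$. Direct calculation gives $C_{\rm hit}\le1$ and $C_{\rm tar}=3/2$. The indicators of the root, the blank state and the set $\{s_1,\dots,s_N\}$ span all functions on this class. ∎

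## Appendix F. Limitations and Future Work

The minimax exponent is determined only up to an additive constant in the dimension.

Theorem 2 has zero error, but it uses a continuum of states and bounds the directions only on a ball. Theorem 3 has finitely many states and global bounds, but its error is $T^{-2}$. We do not know whether hardness persists when zero error is combined with either of these two properties.

Compatibility is imposed on reachable states only. This covers every state charged by the usual transferred error, but our constructions do not extend it to unreachable transient states.

Finally, the results do not contradict bounds that assume Fisher non-degeneracy. They show that some replacement for that assumption is necessary, and the weakest sufficient replacement remains open.
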